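\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}_2}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}

\begin{document}

\begin{center}
{\bf\LARGE Short Proofs of the Error Bounds for the Fast\\[0.2cm]
Generalized Sliced-Wasserstein Approximation}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The generalized sliced Wasserstein distance between two distributions on $\br^d$ can be approximated using only their moments. Le, Nguyen, Nguyen, Nguyen and Ho justify this approximation by two error theorems, one for polynomial defining functions of odd degree $m$ and one for Gaussian networks of depth $n$. We give short, elementary proofs in both settings. For networks, one identity in law replaces the whole expansion over paths, and it improves their bound $3^{n/4}d^{-1/4}+d^{-1/8}$ to $(n/d)^{1/4}+d^{-1/8}$. For polynomials, a one-line count gives the bound $d^{-1/4}+d^{-m/8}$, which we show to be sharp. In particular, the rate $d^{-m/8}$ originally stated holds for $m=1$ and is false for $m\geq3$.
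\end{abstract}

\section{Introduction}
\label{sec:introduction}
The sliced Wasserstein (SW) distance~\cite{bonneel} compares two distributions through their one-dimensional linear projections. The generalized sliced Wasserstein (GSW) distance of Kolouri et al.~\cite{kolouri} allows other projections, specified by a defining function. In high dimension, most linear projections are nearly Gaussian under mild conditions~\cite{sudakov,diaconis}. Reeves~\cite{reeves} quantifies this through an explicit moment functional $\Xi$, and Nadjahi et al.~\cite{nadjahi} deduce a deterministic approximation of SW whose error is controlled by $\Xi^{1/2}$.

Le et al.~\cite{le} carry this approximation over to GSW. Their main results bound $\Xi^{1/2}$ when a vector with independent coordinates is mapped to its monomials of degree $m$ \cite[Theorem~3]{le}, or is multiplied by $n$ Gaussian matrices \cite[Theorem~5]{le}. The second result accounts for most of the technical work. Its proof expands the matrix product over paths and splits a variance into diagonal and off-diagonal parts. It then counts the contributing quadruples of paths by coupled recurrences, and discards a leading family of quadruples in the off-diagonal part. The first result rests on a three-part counting lemma, proved by inclusion--exclusion and an enumeration of compositions. We know of no other proofs of these two bounds.

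\medskip\noindent
\textbf{Contribution.} We prove both bounds from the definition of $\Xi$, using no lemma of~\cite{le}.
\begin{enumerate}
\item For networks, Theorem~\ref{thm:neural} contains \cite[Theorem~5]{le} and replaces its exponential dependence on the depth by a fourth root. The proof involves no combinatorics. It uses only that a Gaussian matrix sends a fixed vector to a spherical Gaussian vector. This fact is classical in the study of matrix products; see Cohen and Newman~\cite{cohen} and Hanin and Nica~\cite[equation~(9)]{hanin}. It also controls the approximation error directly, so that Reeves' theorem is not needed in this setting (Proposition~\ref{prop:direct}).
\item For polynomials, Theorem~\ref{thm:poly} keeps the two moment expansions of~\cite{le}, but replaces the counting lemma by a single crude count of the kind familiar from the moment method. We do not obtain the rate $d^{-m/8}$ of \cite[Theorem~3]{le} for $m\geq3$, because it is false, even for Gaussian data. The correct rate is $d^{-1/4}$ (Proposition~\ref{prop:lower}). The obstruction is the fluctuation of the norm of the vector of monomials, which has been studied for square-free monomials in~\cite{bryson,yaskov,diaconu}.
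\end{enumerate}
All references to~\cite{le}, including this correction, concern the arXiv version of October 2022.

\medskip\noindent
\textbf{Organization.} Section~\ref{sec:background} introduces $\Xi$ and its role. Sections~\ref{sec:poly} and~\ref{sec:neural} treat polynomials and networks, and can be read in either order. Section~\ref{sec:conclusion} concludes.

\medskip\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\mathcal{P}_2(\br^D)$ for the laws on $\br^D$ with finite second moment, and $\gamma_D=\mathcal{N}(0,D^{-1}\II_D)$. If $Z\sim\zeta$, then $\theta^*_\sharp\zeta$ is the law of $\langle\theta,Z\rangle$. The inputs are random vectors $X\sim\mu$ and $Y\sim\nu$ in $\br^d$, and
\[
K_p:=\max_{1\leq j\leq d}\max\big\{\EE|X_j|^p,\EE|Y_j|^p\big\}^{1/p}.
\]
Our upper bounds are explicit in $K_p$. Whenever we quote a rate in $d$, the degree $m$ is fixed and $K_p$ is bounded. The same convention is implicit in the proofs of~\cite{le}, and some such bound is necessary (Remark~\ref{rem:moments}).

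\section{Backgrounds}
\label{sec:background}
This section defines the quantity to be bounded and explains how it measures an approximation error.

\subsection{Wasserstein Distance And The Error Functional}
The Wasserstein distance $W_2(\zeta,\eta)$ is the infimum of $(\EE\|Z-T\|^2)^{1/2}$ over all couplings of $Z\sim\zeta$ and $T\sim\eta$. For $\zeta\in\mathcal{P}_2(\br^D)$ and independent $Z,Z'\sim\zeta$, put
\begin{gather*}
\mm(\zeta)=\EE\|Z\|^2,\qquad
A(\zeta)=\EE\big|\|Z\|^2-\mm(\zeta)\big|,\qquad
B_k(\zeta)=\big(\EE|\langle Z,Z'\rangle|^k\big)^{1/k},\\
\Xi_D(\zeta)=D^{-1}\Big\{A(\zeta)+[\mm(\zeta)B_1(\zeta)]^{1/2}+\mm(\zeta)^{1/5}B_2(\zeta)^{4/5}\Big\}.
\end{gather*}
The triangle inequality, the Cauchy--Schwarz inequality and the expansion of $\langle Z,Z'\rangle^2$ give, respectively, the standard relations (cf.~\cite{reeves})
\begin{equation}
\label{eq:basic}
A(\zeta)\leq2\mm(\zeta),\qquad
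A(\zeta)^2\leq\Var\|Z\|^2,\qquad
B_2(\zeta)^2=\sum_{i,j}\big(\EE[Z_iZ_j]\big)^2.
\end{equation}
Cauchy--Schwarz also gives $B_1\leq B_2\leq\mm$, and therefore
\begin{equation}
\label{eq:xi}
\Xi_D(\zeta)\leq D^{-1}\Big\{A(\zeta)+2\sqrt{\mm(\zeta)B_2(\zeta)}\Big\}.
\end{equation}
Multiplying $Z$ by $t$ multiplies $\Xi_D$ by $t^2$. This lets us normalize $K_p=1$ in the proofs, the case $K_p=0$ being trivial.

\subsection{Sliced-Wasserstein Distance And Its Fast Approximation}
For $\zeta,\eta\in\mathcal{P}_2(\br^D)$, let
\[
SW_2^2(\zeta,\eta)=\int_{\br^D}W_2^2(\theta^*_\sharp\zeta,\theta^*_\sharp\eta)\,d\gamma_D(\theta).
\]
The following consequence of Reeves' theorem is the reason for studying $\Xi$. None of our proofs uses it.

\begin{proposition}[\cite{nadjahi}, Theorem 1]
\label{prop:nadjahi}
There is a universal constant $C$ such that all $\zeta,\eta\in\mathcal{P}_2(\br^D)$ satisfy
\[
\Big|SW_2(\zeta,\eta)-D^{-1/2}\big|\sqrt{\mm(\zeta)}-\sqrt{\mm(\eta)}\big|\Big|
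\leq C\big(\Xi_D(\zeta)+\Xi_D(\eta)\big)^{1/2}.
\]
\end{proposition}

\subsection{Generalized Sliced-Wasserstein Distance}
The GSW distance is obtained by replacing $\langle\theta,x\rangle$ with a defining function $g(x,\theta)$. Both functions considered below have the form $\langle\theta,\Phi(x)\rangle$, and the resulting distance is $SW_2$ between the laws of $\Phi(X)$ and $\Phi(Y)$. The task is thus to bound $\Xi$ for these two laws.

\section{Polynomial Defining Function}
\label{sec:poly}
We begin with the case in which $\Phi$ lists the monomials of a given degree.

\begin{definition}[Polynomial defining function]
For a vector $\alpha$ of $d$ non-negative integers, write $|\alpha|=\sum_j\alpha_j$ and $x^\alpha=\prod_jx_j^{\alpha_j}$. For $m\geq1$, set
\[
g_{\mathsf{poly}}(x,\theta)=\sum_{|\alpha|=m}\theta_\alpha x^\alpha,
\qquad\theta\in\br^q,\quad q=\binom{d+m-1}{m}.
\]
\end{definition}

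Let $\mu_q$ and $\nu_q$ be the laws of $U=(X^\alpha)_{|\alpha|=m}$ and $(Y^\alpha)_{|\alpha|=m}$, so that the GSW distance is $SW_2(\mu_q,\nu_q)$. Note that $(d/m)^m\leq d^m/m!\leq q\leq d^m$. We do not need $m$ to be odd.

\begin{theorem}
\label{thm:poly}
Suppose that each of $X$ and $Y$ has independent centered coordinates, and that $K_{4m}<\infty$. Then
\[
\big(\Xi_q(\mu_q)+\Xi_q(\nu_q)\big)^{1/2}\leq(2mK_{4m})^m\big(d^{-1/4}+d^{-m/8}\big).
\]
\end{theorem}

\begin{remark}
For $m=1$ this is \cite[Theorem~3]{le}. For $m\geq3$, the last step of the proof in~\cite{le} loses the contribution of $A(\mu_q)$, which is our term $d^{-1/4}$. If all $|X_j|$ and $|Y_j|$ are almost surely constant, then $A(\mu_q)=A(\nu_q)=0$ and the proof below does give $d^{-m/8}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Normalize $K_{4m}=1$. By H\"older's inequality, $\EE|X^\alpha|\leq1$ whenever $|\alpha|\leq4m$. Hence $\mm(\mu_q)\leq q$, and every term is at most $1$ in the two sums supplied by~\eqref{eq:basic}:
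\[
A(\mu_q)^2\leq\sum_{|\alpha|=|\beta|=m}\Cov\big(X^{2\alpha},X^{2\beta}\big),
\qquad
B_2(\mu_q)^2=\sum_{|\alpha|=|\beta|=m}\big(\EE X^{\alpha+\beta}\big)^2.
\]
\emph{At most $d^kk^{2m}$ pairs $(x^\alpha,x^\beta)$ involve $k$ or fewer distinct variables:} list $k$ variables, then pick each of the $2m$ factors from that list.

A term of the first sum vanishes unless $x^\alpha$ and $x^\beta$ share a variable, so we may take $k=2m-1$. A term of the second sum vanishes unless every variable in $x^{\alpha+\beta}$ occurs at least twice, so we may take $k=m$. Thus $A(\mu_q)\leq(2m)^md^{m-1/2}$ and $B_2(\mu_q)\leq m^md^{m/2}$. By~\eqref{eq:xi} and $q\geq(d/m)^m$,
\[
\Xi_q(\mu_q)\leq(2m^2)^md^{-1/2}+2m^md^{-m/4}
\leq\tfrac12(2m)^{2m}\big(d^{-1/2}+d^{-m/4}\big).
\]
Add the same bound for $\nu_q$ and take square roots.
\end{proof}

The next result is not needed for the upper bound. It shows that Theorem~\ref{thm:poly} has the best possible order in $d$ for every $m$.

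\begin{proposition}
\label{prop:lower}
Let $X_1,X_2,\ldots$ be i.i.d.\ with mean $0$, variance $1$ and $\EE X_1^{4m}<\infty$, and suppose that $|X_1|$ is not almost surely constant. Then there is $c>0$ such that, for all large $d$,
\[
\Xi_q(\mu_q)^{1/2}\geq c\,d^{-\min\{m,2\}/8}.
\]
In particular, the bound $\bigO(d^{-m/8})$ fails for standard Gaussian data whenever $m\geq3$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If $m=1$, then $q=\mm(\mu_q)=d$, and the central limit theorem for $\sum_jX_jX_j'$ gives $B_1(\mu_q)\geq c_1\sqrt d$ for some $c_1>0$ and all large $d$. Hence $\Xi_q(\mu_q)\geq\sqrt{c_1}\,d^{-1/4}$.

Let $m\geq2$. By the central limit theorem for $\sum_jX_j^2$, there is $p>0$ such that the events $\{\|X\|^2\leq d\}$ and $\{\|X\|^2\geq d+\sqrt d\}$ both have probability at least $p$ for large $d$. The values of $\|X\|^{2m}$ on these events are separated by a gap of length at least $d^{m-1/2}$. Therefore
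\[
\EE\big|\|X\|^{2m}-t\big|\geq\tfrac p2\,d^{m-1/2}\qquad\text{for every }t\in\br.
\]
By the multinomial theorem,
\[
m!\,\|U\|^2-\|X\|^{2m}=m!\sum_{|\alpha|=m}\Big(1-\frac1{\alpha_1!\cdots\alpha_d!}\Big)X^{2\alpha}.
\]
Only $q-\binom dm=\bigO(d^{m-1})$ of these coefficients are non-zero, so the right side has $L^1$ norm $\bigO(d^{m-1})$. Taking $t=m!\,\mm(\mu_q)$ yields $m!\,A(\mu_q)\geq\frac p2d^{m-1/2}-\bigO(d^{m-1})$. The claim follows from $\Xi_q(\mu_q)\geq d^{-m}A(\mu_q)$.
\end{proof}

Centering $U$ does not restore the rate $d^{-m/8}$, since $U$ is already centered when $X$ is standard Gaussian and $m$ is odd. Like \cite[Theorem~3]{le}, Proposition~\ref{prop:lower} is a statement about $\Xi$. It is not a lower bound on the left side of Proposition~\ref{prop:nadjahi}.

\section{Neural Network Type Function}
\label{sec:neural}
We now let $\Phi$ be a product of Gaussian matrices.

\begin{definition}[Neural network type defining function]
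Let $\Theta^{(1)},\ldots,\Theta^{(n)}$ be $d\times d$ matrices whose entries are all i.i.d.\ $\mathcal{N}(0,d^{-1})$ and independent of $X$ and $Y$. Set
\[
g_{\mathsf{neural}}(x,\theta)=\langle\theta,\Theta^{(1)}\cdots\Theta^{(n)}x\rangle,\qquad\theta\in\br^d.
\]
\end{definition}

Let $\mu^*$ and $\nu^*$ be the laws of $X^*=\Theta^{(1)}\cdots\Theta^{(n)}X$ and $Y^*=\Theta^{(1)}\cdots\Theta^{(n)}Y$. As in~\cite{le}, these laws include the randomness of the matrices, and the GSW distance is understood to be $SW_2(\mu^*,\nu^*)$.

\begin{theorem}
\label{thm:neural}
Suppose that each of $X$ and $Y$ has independent centered coordinates, and that $K_4<\infty$. Then, for all $d\geq1$ and $n\geq0$,
\[
\big(\Xi_d(\mu^*)+\Xi_d(\nu^*)\big)^{1/2}\leq2K_4\big((1+7n)^{1/4}d^{-1/4}+d^{-1/8}\big).
\]
\end{theorem}

\begin{remark}
Since $1+7n\leq3^{n+1}$, this gives the bound $\bigO(3^{n/4}d^{-1/4}+d^{-1/8})$ of \cite[Theorem~5]{le}, uniformly in $n$ and $d$. That bound tends to zero only for depths at most logarithmic in $d$, whereas ours does so whenever $n=o(d)$. Centering is used only when $n=0$.
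\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:neural}]
Normalize $K_4=1$. Then $\EE\|X\|^2\leq d$, $\EE\|X\|^4\leq d^2$ and $\Var\|X\|^2=\sum_j\Var X_j^2\leq d$.

Let $\Theta$ be one layer and let $Z$ be independent of it. Given $Z$, the coordinates of $\Theta Z$ are i.i.d.\ $\mathcal{N}(0,\|Z\|^2/d)$. In other words,
\begin{equation}
\label{eq:layer}
\Theta Z\eqlaw\|Z\|\,\xi,\qquad\xi\sim\gamma_d\text{ independent of }Z.
\end{equation}
We have $\EE\|\xi\|^2=1$ and $\EE\|\xi\|^4=1+2/d$. Applying~\eqref{eq:layer} to each layer gives
\begin{equation}
\label{eq:moments}
\mm(\mu^*)=\mm(\mu)\leq d,\qquad\EE\|X^*\|^4=(1+2/d)^n\,\EE\|X\|^4.
\end{equation}
The matrix $\EE[X^*X^{*\top}]$ is diagonal with entries in $[0,1]$. This is clear for $n=0$, and for $n\geq1$ the matrix equals $d^{-1}\mm(\mu)\II_d$ by~\eqref{eq:layer}. Hence $B_2(\mu^*)\leq\sqrt d$ by~\eqref{eq:basic}.

If $n\leq d$, then $(1+2/d)^n\leq e^{2n/d}\leq1+7n/d$, by convexity and $e^2<8$. So~\eqref{eq:basic} and~\eqref{eq:moments} give
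\begin{equation}
\label{eq:A}
A(\mu^*)^2\leq\Var\|X\|^2+\big((1+2/d)^n-1\big)\EE\|X\|^4\leq(1+7n)d.
\end{equation}
If $n>d$, then $A(\mu^*)^2\leq4d^2\leq(1+7n)d$ as well. By~\eqref{eq:xi},
\[
\Xi_d(\mu^*)\leq(1+7n)^{1/2}d^{-1/2}+2d^{-1/4}.
\]
Add the same bound for $\nu^*$ and take square roots.
\end{proof}

To pass from $\Xi$ to the actual error, Le et al.\ use Proposition~\ref{prop:nadjahi}, and with it Reeves' information-theoretic argument. When there is at least one layer, identity~\eqref{eq:layer} replaces this step too, and the term $d^{-1/8}$ disappears. The coupling below is the usual one for conditionally Gaussian variables; see Basteri and Trevisan~\cite{basteri} for its use with random networks.

\begin{proposition}
\label{prop:direct}
For $n\geq1$ and all $\mu,\nu\in\mathcal{P}_2(\br^d)$,
\[
\Big|SW_2(\mu^*,\nu^*)-d^{-1/2}\big|\sqrt{\mm(\mu)}-\sqrt{\mm(\nu)}\big|\Big|
\leq\sqrt{A(\mu^*)/d}+\sqrt{A(\nu^*)/d}.
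\]
Under the hypotheses of Theorem~\ref{thm:neural}, the right side is at most $2K_4(1+7n)^{1/4}d^{-1/4}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:direct}]
Write $X^*=\Theta^{(1)}Z$ and $s=\sqrt{\mm(\mu)}=\sqrt{\mm(\mu^*)}$, and let $G\sim\mathcal{N}(0,d^{-1})$ be independent of $Z$. For fixed $\theta$, identity~\eqref{eq:layer} gives $\langle\theta,X^*\rangle\eqlaw\|\theta\|\|Z\|G$. We couple this variable with $sG$, at quadratic cost $d^{-1}\EE(\|\theta\|\|Z\|-s)^2$. When $\theta\sim\gamma_d$ is independent of $Z$, the same identity gives $\|\theta\|\|Z\|\eqlaw\|X^*\|$. Since $(a-b)^2\leq|a^2-b^2|$ for $a,b\geq0$,
\[
\int W_2^2\big(\theta^*_\sharp\mu^*,\mathcal{N}(0,s^2/d)\big)\,d\gamma_d(\theta)
\leq d^{-1}\EE\big(\|X^*\|-s\big)^2\leq d^{-1}A(\mu^*).
\]
The same holds for $\nu^*$. The $W_2$ distance between two centered Gaussian laws on $\br$ is the absolute difference of their standard deviations. The triangle inequalities for $W_2$ and in $L^2(\gamma_d)$ now give the first claim. The second follows from the bound $A^2\leq K_4^4(1+7n)d$, obtained in~\eqref{eq:A} and the line after it.
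\end{proof}

\begin{remark}
\label{rem:moments}
In neither theorem can the dependence on $K_p$ be dropped. Indeed, \eqref{eq:basic} gives $\Xi_D\geq D^{-1}B_2\geq D^{-3/2}\mm$. If $X_j=\pm2^j$ with independent fair signs, then all moments are finite, but $\mm(\mu_q)$ and $\mm(\mu^*)$ are at least $4^d$. Hence $\Xi_q(\mu_q)$ and $\Xi_d(\mu^*)$ both diverge.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Each of the two error bounds for the fast GSW approximation follows from one elementary observation. A Gaussian layer depends in law only on the length of its input, which yields the network theorem of~\cite{le} with a better dependence on depth. Only $\bigO(d^k)$ pairs of monomials involve at most $k$ variables, which yields the polynomial theorem in its corrected and sharp form. We have not determined the exact order of the polynomial approximation error itself, which may be smaller than that of $\Xi^{1/2}$.

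\end{document}
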